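# A maximum principle for source term identification with TV-regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the source $f$ in
$$-\nabla\cdot(\alpha\nabla u)+\beta u=f\ \text{ in }\Omega,\qquad \alpha\nabla u\cdot\vec n+\sigma u=j\ \text{ on }\partial\Omega$$
from boundary values of $u$, by least squares with total variation (TV) regularization and pointwise bounds on $f$. Here $\beta,\sigma\ge0$, and one of them has a positive lower bound. We ask whether a reconstruction can contain an inclusion that is separated from the boundary.

For constant $\alpha$ and $\beta$ it cannot. All regularized and all TV-minimizing solutions obey a two-sided maximum principle, in every dimension and for every norm defining TV. For the isotropic TV in the plane and a scalar coefficient $\alpha$, the principle persists under small $C^{0,\gamma}$-perturbations, uniformly in the domain, if and only if $\gamma>1/2$. For the anisotropic $\ell_1$-TV it can be destroyed by $C^1$-small perturbations. The counterexamples use perforated polygons in the plane, and work on any given Lipschitz polyhedron in higher dimensions. No source condition is assumed.

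## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. We consider
$$Lu:=-\nabla\cdot(\alpha\nabla u)+\beta u=f\ \text{ in }\Omega,\qquad \alpha\nabla u\cdot\vec n+\sigma u=j\ \text{ on }\partial\Omega. \tag{1.1}$$
The matrix $\alpha$ is bounded, measurable, symmetric and uniformly elliptic, the functions $\beta,\sigma\ge0$ are bounded, and $j\in H^{-1/2}(\partial\Omega)$. Throughout we assume $\inf\beta+\inf\sigma>0$. Then the form
$$\mathfrak a(u,v):=(\alpha\nabla u,\nabla v)_\Omega+(\beta u,v)_\Omega+(\sigma u,v)_{\partial\Omega}$$
is coercive on $H^1(\Omega)$, and each $f\in L^2(\Omega)$ determines a weak solution $u(f)$.

To recover $f$ from an observation $z\in L^2(\Gamma)$, Hinze and Quyen [9] solve
$$\min_{f\in F_{ad}}J(f),\qquad J(f):=\tfrac12\|u(f)-z\|_\Gamma^2+\rho\,TV(f), \tag{$\mathcal P$}$$
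where $\rho>0$ and $F_{ad}:=\{f\in BV(\Omega):\underline f\le f\le\overline f\}$ with constants $\underline f<\overline f$. Under a suitable parameter choice, their finite element minimizers converge along subsequences to sources of least total variation among those matching the exact data [9, Theorem 3.5].

We call $f\in F_{ad}$ **TV-minimal** if $TV(f)\le TV(g)$ for all $g\in F_{ad}$ with $u(g)_{|\Gamma}=u(f)_{|\Gamma}$. This class contains these limits and all solutions of $(\mathcal P)$, for all $z$ and $\rho$. We say that $f$ **satisfies the maximum principle in** an open set $U\subset\Omega$ if
$$\operatorname*{ess\,sup}_U f=\operatorname*{ess\,sup}_{U\setminus A}f\quad\text{and}\quad \operatorname*{ess\,inf}_U f=\operatorname*{ess\,inf}_{U\setminus A}f\qquad\text{for every compact }A\subset U. \tag{1.2}$$
An inclusion in a constant background, the typical target of TV-regularization, violates (1.2). Our question is the following.

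> *Do TV-minimal sources satisfy the maximum principle?*

We prove three results.

- **Theorem 3.1.** The principle holds in $U$ if $\alpha$ and $\beta$ are constant there. The dimension and the norm defining TV are arbitrary.
- **Theorem 4.1.** For $d=2$, the isotropic TV and $\alpha=aI$ with $a\in C^{0,\gamma}$, $\gamma>1/2$, it holds in every $U$ whose diameter is below a length that depends only on the coefficients and on $\gamma$.
- **Theorem 5.1.** It can fail for smooth $a$ arbitrarily close to $1$, in $C^{0,1/2}$ for the isotropic TV and in $C^1$ for the anisotropic TV. For $d=2$ the example needs a perforated domain, observed on its whole boundary.

The closest earlier result is due to Elvetun and Nielsen [6]. They observed that solutions of minimal $L^2$-norm obey a maximum principle. Such solutions satisfy a homogeneous elliptic equation, whereas TV-minimal sources may jump. For TV, the failure to locate interior sources when $L=-\Delta+1$ was shown numerically by Burger, Elvetun and Nielsen [3] and by Elvetun and Nielsen [7]. The latter paper also gives a heuristic explanation, and both propose weighted penalties as a remedy. Theorem 3.1 proves that this failure is unavoidable for the unweighted penalty. We are not aware of an earlier maximum principle for $(\mathcal P)$, or of a study of its dependence on the coefficients.

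Several tools are borrowed. Level sets of TV-regularized solutions solve prescribed curvature problems. This is used in [10, 4], under source conditions, to prove convergence of level sets and support recovery. The translation argument in §3 starts from the idea of Earnshaw's theorem [5] that a harmonic potential admits no stable equilibrium. The hyperbolic radius used in §4 is classical, see [1, 2, 12]. In §5 we use Runge approximation by duality [13], with thin needles as in Ikehata's probe method [11].

We close with the notation for total variation. For a norm $\varphi$ on $\mathbb R^d$ with dual norm $\varphi^\circ$, let
$$TV(f):=\sup\Big\{\int_\Omega f\operatorname{div}G:\ G\in C_c^1(\Omega)^d,\ \varphi^\circ(G)\le1\Big\},\qquad P(F):=TV(\chi_F).$$
The *anisotropic* case $\varphi=|\cdot|_1$ is the definition in [9]. The *isotropic* case is $\varphi=|\cdot|_2$. We freely use compactness, lower semicontinuity, the coarea formula and the isoperimetric inequality (see [14]), together with
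$$P(E\cup F)+P(E\cap F)\le P(E)+P(F),\qquad P(\Omega\setminus F)=P(F). \tag{1.3}$$

## 2. Preliminaries

Let $Sf$ be the solution of (1.1) with $j=0$, and put $Kf:=(Sf)_{|\Gamma}$. The operator $S$ is self-adjoint on $L^2(\Omega)$. For $\zeta\in L^2(\Gamma)$, the *adjoint state* $p=K^*\zeta$ is given by
$$\mathfrak a(p,v)=(\zeta,v)_\Gamma\quad\text{for all }v\in H^1(\Omega).$$
In particular $Lp=0$ in $\Omega$.

We recall the Harnack and Hölder estimates [8, Theorems 8.17, 8.18, 8.22]. If $v\ge0$ and $Lv=h\in L^\infty$ in $B_\tau(x)\subset\Omega$, then for $0<t\le1/4$
$$\operatorname*{osc}_{B_{t\tau}(x)}v\le Ct^\theta\big(v(x)+\tau^2\|h\|_\infty\big). \tag{2.1}$$
Here $C$ and $\theta\in(0,1)$ depend only on $d$, $\operatorname{diam}\Omega$ and the bounds on the coefficients.

Write
$$\mathcal F_p(F):=P(F)-\int_Fp.$$
A set $E\Subset U$ of positive measure is called **trapped in $U$** if there is $p\in H^1_{loc}(U)$ with $Lp=0$ in $U$ and
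$$\mathcal F_p(E)\le\mathcal F_p(F)\quad\text{for all }F\Subset U.$$

A TV-minimal source need not come with a Lagrange multiplier in $L^2(\Gamma)$. The next lemma constructs a local multiplier wherever (1.2) fails.

**Lemma 2.1.** *If a TV-minimal source violates the maximum principle in $U$, then some set is trapped in a component of $U$.*

*Proof.* After a change of sign if necessary, there is a compact $A\subset U$ with
$$t:=\operatorname*{ess\,sup}_{U\setminus A}f<\operatorname*{ess\,sup}_Uf.$$
Keeping $t$, replace $U$ by a component on which $\operatorname{ess\,sup}f>t$, and $A$ by its part in that component, which is compact. Put $M:=\overline f-t>0$ and $g:=(f-t)^+\chi_U$. Then $g\neq0$ and $g$ is supported in $A$. Let $\mathcal G$ be the set of $BV$-functions with values in $[0,M]$ and compact support in $U$.

*Step 1: approximate multipliers.* Let $f_n$ solve $(\mathcal P)$ with $z=u(f)_{|\Gamma}$ and $\rho=1/n$. Comparison with $f$ gives $K(f_n-f)\to0$ and $e_n:=TV(f)-TV(f_n)\ge0$. Every $L^1$-cluster point of $(f_n)$ has the same data as $f$. Since $f$ is TV-minimal, it follows that $e_n\to0$.

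Set $p_n:=nK^*K(f-f_n)$. Then $(p_n,f-f_n)_\Omega\ge0$, so the optimality of $f_n$ yields
$$TV(f')-TV(f_n)\ge(p_n,f'-f_n)_\Omega\ge(p_n,f'-f)_\Omega\quad\text{for all }f'\in F_{ad}.$$
For $h\in\mathcal G$ the function $f'=f-g+h$ is admissible, because $f-g=\min(f,t)$ in $U$. The coarea formula gives $TV(f)=TV(f-g)+TV(g)$. Hence
$$(p_n,h-g)_\Omega\le TV(h)-TV(g)+e_n\quad\text{for all }h\in\mathcal G. \tag{2.2}$$

*Step 2: an upper bound outside $A$.* Taking $h=g+M\chi_B$ shows that $\int_Bp_n\le C$ for all balls $B\Subset U\setminus A$, uniformly in $B$ and $n$. Fix such a ball $B_0$, and let $x_n$ maximize $\operatorname{dist}(\cdot,\partial B_0)^d\,p_n$ over $\overline{B_0}$.

Suppose the maximum is positive, and put $m:=p_n(x_n)$ and $\tau:=\frac12\operatorname{dist}(x_n,\partial B_0)$. In $B_\tau(x_n)$ the function $v=2^dm-p_n$ is nonnegative and satisfies $Lv=2^dm\beta$. By (2.1), $p_n\ge m/2$ on $B_{c\tau}(x_n)$, with $c>0$ independent of $n$. Integrating over this ball gives $m\tau^d\le C$. Thus $(p_n)$ is locally bounded above in $U\setminus A$.

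*Step 3: passage to the limit.* By Step 2 and the weak maximum principle, $(p_n)$ is locally bounded above in $U$. Taking $h=0$ in (2.2) gives $(p_n,g)_\Omega\ge-e_n$, so $\max_Ap_n$ is bounded below. Apply (2.1) to $C-p_n$ along chains of balls starting in $A$. This shows that $(p_n)$ is locally bounded and equicontinuous in $U$. A subsequence therefore converges locally uniformly, and weakly in $H^1_{loc}(U)$, to a solution of $Lp=0$.

Passing to the limit in (2.2) with $h=M\chi_F$ and using the coarea formula, we obtain
$$\int_0^M\mathcal F_p(\{g>s\})\,ds\le M\,\mathcal F_p(F)\quad\text{for all }F\Subset U.$$
Hence $\{g>s\}$ minimizes $\mathcal F_p$ for almost every $s\in(0,M)$. For small $s$ this set has positive measure. ∎

We also need a standard density estimate (cf. [14, Theorem 21.11]).

**Lemma 2.2.** *There is $c=c(d,\varphi)>0$ with the following property. Let $|p|\le c/\tau$ on $B_\tau(x)\Subset\Omega$, and let $\mathcal F_p(F)\le\mathcal F_p(F\setminus B_s(x))$ for all $s<\tau$. If $|F\cap B_\tau(x)|<c\tau^d$, then $|F\cap B_{\tau/2}(x)|=0$.*

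*Proof.* Put $m(s):=|F\cap B_s(x)|$. The hypothesis and the isoperimetric inequality give $m^{1-1/d}\le C(m'+cm/\tau)$ for almost every $s$. For small $c$ the last term is absorbed. Thus $(m^{1/d})'$ has a fixed positive lower bound where $m>0$. Integrating over $(\tau/2,\tau)$ proves the claim. ∎

## 3. Constant coefficients

**Theorem 3.1.** *Let $d\ge2$ and let $\varphi$ be any norm. If $\alpha$ and $\beta$ are constant in the open set $U\subset\Omega$, then every TV-minimal source satisfies the maximum principle in $U$.*

*Proof.* Suppose not. By Lemma 2.1 we may assume that a set is trapped in $U$, with potential $p$. Let $A\subset U$ be a compact set containing it. Let $\mathcal M$ be the family of subsets of $A$ of positive measure that minimize $\mathcal F_p$ among all $F\Subset U$.

For $E\in\mathcal M$, comparison with the empty set gives
$$c|E|^{1-1/d}\le P(E)\le\int_Ep\le\|p\|_{L^\infty(A)}|E|. \tag{3.1}$$
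So the volumes in $\mathcal M$ are bounded away from zero and the perimeters are bounded. By compactness, $\mathcal M$ has a member $E$ of least volume.

For small $y\in\mathbb R^d$ define $\Phi(y):=\int_Ep(x+y)\,dx$. Since the coefficients are constant,
$$-\nabla\cdot(\alpha\nabla\Phi)+\beta\Phi=0.$$
Translations preserve the perimeter, so $\Phi$ has a maximum at $0$. This maximum is positive by (3.1). By the strong maximum principle $\Phi$ is constant near $0$, and so $E+y$ is a minimizer for all small $y$.

By (1.3), $E\cap(E+y)$ is then also a minimizer. It has positive measure for small $y$, so it belongs to $\mathcal M$. The choice of $E$ forces $E=E+y$ up to a null set. For $y\ne0$ this is impossible, because $E$ is bounded and has positive measure. ∎

**Remark 3.2.** Let $\alpha$ and $\beta$ be constant in $\Omega$, and let $f^\dagger\in F_{ad}$ be nonconstant but equal to one constant near $\partial\Omega$. Then $f^\dagger$ is not TV-minimal. It does not solve $(\mathcal P)$ for any $z$ and $\rho$, and it is not among the limits provided by [9, Theorem 3.5]. This holds even if $\Gamma=\partial\Omega$ and the bounds $\underline f,\overline f$ are exactly the extreme values of $f^\dagger$.

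**Remark 3.3.** We have excluded the pure Neumann problem with the normalization $\int_\Omega u=0$, which is used in the numerical test of [9]. Its adjoint states satisfy $Lp=\text{const}$ instead of $Lp=0$, and our theorems make no assertion about it.

## 4. Hölder continuous coefficients in the plane

In this section $d=2$ and TV is isotropic. We write $[\,\cdot\,]_{\gamma,U}$ for the Hölder seminorm on $U$.

**Theorem 4.1.** *For each $\gamma\in(1/2,1]$ there is $\varepsilon_\gamma>0$, depending only on $\gamma$, with the following property. Let $d=2$, let TV be isotropic, and let $U\subset\Omega$ be open with diameter $R$. Assume that $\alpha=aI$ in $U$ and*
$$R^\gamma[\log a]_{\gamma,U}+R^2\|\beta/a\|_{L^\infty(U)}\le\varepsilon_\gamma. \tag{4.1}$$
*Then every TV-minimal source satisfies the maximum principle in $U$.*

Translations are no longer available, and we have no uniform control on the shape of a trapped set. Instead we extend its curvature to a supersolution, with constants independent of the shape. This takes two lemmas.

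Let $D\subset\mathbb R^2$ be a bounded $C^{2,\theta}$-domain, $0<\theta<1$, possibly multiply connected. Let $\nu$ be its outer normal, $\kappa$ its curvature (positive for a disc), and $\delta:=\operatorname{dist}(\cdot,\partial D)$. The *hyperbolic radius* $r$ is defined by requiring $r^{-1}|dx|$ to be the complete conformal metric of curvature $-1$ on $D$. Thus
$$\Delta\log r=-r^{-2},\qquad\text{equivalently}\qquad r\Delta r=|\nabla r|^2-1. \tag{4.2}$$
Comparison with discs gives $\delta/2\le r\le\frac12\operatorname{diam}D$. We use two published results.

- Kichenassamy [12]: $r\in C^{2,\theta}(\overline D)$, with $r=0$ on $\partial D$.
- Beardon and Pommerenke [2]: $C^{-1}(1+b)\le r/\delta\le C(1+b)$ with an absolute constant $C$, where
$$b(x):=\inf\Big\{\Big|\log\frac{|x-y|}{|y'-y|}\Big|:\ y,y'\in\partial D,\ y'\ne y,\ |x-y|=\delta(x)\Big\}.$$

Let $T:=\nabla^2r-\frac12(\Delta r)I$, and let $|T|$ be its Frobenius norm.

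**Lemma 4.2.** *There are absolute constants $\Lambda,C_1\ge1$ such that $|\nabla r|\le C_1r/\delta$ in $D$, and*
$$|\nabla r|\le\frac{2r}{\delta},\qquad|T|\ge\frac r{2\delta^2}\qquad\text{wherever }r\ge\Lambda\delta. \tag{4.3}$$

*Proof.* Suppose that (4.3) fails at points $x_n\in D_n$ with $r_n(x_n)/\delta_n(x_n)\to\infty$. After a similarity, $x_n=e_1$, $\delta_n(e_1)=1$ and $0\in\partial D_n$. Then $b_n(e_1)\to\infty$. Hence the maximal annulus $\{t_n<|x|<R_n\}\subset D_n$ containing $e_1$ has $t_n\to0$ and $R_n\to\infty$.

Both bounding circles meet $\partial D_n$, and $0\in\partial D_n$. Therefore
$$b_n(x)=\min\{\log(1/t_n),\log R_n\}+O(1)$$
locally uniformly in $\mathbb R^2\setminus\{0\}$. Put $v_n:=\log\big(r_n/(r_n(e_1)|x|)\big)$. By the Beardon–Pommerenke estimate, on each compact subset of the punctured plane $|v_n|$ is eventually bounded by an absolute constant. Moreover
$$\Delta v_n=-r_n(e_1)^{-2}|x|^{-2}e^{-2v_n}.$$
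By interior estimates, a subsequence converges in $C^2_{loc}$ to a bounded harmonic function on $\mathbb R^2\setminus\{0\}$. The limit vanishes at $e_1$, hence everywhere.

Thus $r_n/r_n(e_1)\to|x|$ in $C^2_{loc}$. At $e_1$ we obtain $|\nabla r_n|/r_n\to1$ and $|T_n|/r_n\to1/\sqrt2$, a contradiction. This proves (4.3).

Now let $r(x)\le\Lambda\delta(x)$. On $B_{\delta(x)/2}(x)$ the function $\log(4r/\delta(x))$ is nonnegative, and its Laplacian is bounded in modulus by $16\delta(x)^{-2}$. Its value at $x$ is at most $\log(4\Lambda)$. The Harnack and gradient estimates give $|\nabla\log r(x)|\le C_1/\delta(x)$. ∎

**Lemma 4.3.** *Let $\operatorname{diam}D\le1$ and $1/2<\gamma\le1$. There is $v\in C^\infty(D)\cap C(\overline D)\cap W^{1,1}(D)$ with*
$$v=\kappa\ \text{ on }\partial D,\qquad\int_Dv\le\tfrac34\,\mathcal H^1(\partial D),\qquad\delta^{\gamma-1}|\nabla v|+|v|\le-C_\gamma\Delta v\ \text{ in }D, \tag{4.4}$$
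*where $C_\gamma>0$ depends only on $\gamma$.*

*Proof.* Put $s:=-\frac12\Delta r$. Taking the gradient and the Laplacian of $r\Delta r=|\nabla r|^2-1$ gives
$$s=\frac{1-|\nabla r|^2}{2r},\qquad\nabla s=-\frac{T\nabla r}{r},\qquad\Delta s=-\frac{|T|^2}{r}. \tag{4.5}$$

On $\partial D$, (4.2) gives $\nabla r=-\nu$. Hence $\Delta r=r_{\nu\nu}-\kappa$ there, and the mixed normal-tangential entry of $\nabla^2r$ vanishes. Dividing (4.2) by $r$ and approaching the boundary along a normal gives $\Delta r=2r_{\nu\nu}$. It follows that $s=\kappa$ and $T=0$ on $\partial D$. In particular $|\nabla s|\le C_D\delta^{\theta-1}$, which is integrable. The divergence theorem gives $\int_Ds=\frac12\mathcal H^1(\partial D)$.

Set
$$v:=s+\tfrac12r^\eta,\qquad\eta:=\min\Big\{2\gamma-1,\ \frac18,\ \frac1{2C_1^2\Lambda^2}\Big\}>0.$$
This function has the asserted regularity and boundary values. For $x_0\in D$ we have $2|D|=\int_{\partial D}(x-x_0)\cdot\nu\le\mathcal H^1(\partial D)$. Since $r\le1$, the integral bound follows.

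By (4.2) and (4.5),
$$-\Delta v=\frac{|T|^2}r+\frac\eta2r^{\eta-2}\big(1-\eta|\nabla r|^2\big).$$
Where $r\le\Lambda\delta$, we have $\eta|\nabla r|^2\le1/2$, so the last term is at least $\frac\eta4\Lambda^{-3}r\delta^{\eta-3}$. Where $r\ge\Lambda\delta$, (4.3) shows that it is at least $-2\eta^2\delta^{-2}\ge-\frac1{32}r\delta^{-4}$, while $|T|^2/(2r)\ge\frac18r\delta^{-4}$. In both cases
$$-\Delta v\ge\frac{|T|^2}{2r}+c_\gamma\,r\delta^{\eta-3}. \tag{4.6}$$

On the other hand, (4.5), Lemma 4.2 and $r\ge\delta/2$ give
$$|\nabla v|\le C\big(|T|/\delta+r\delta^{\eta-2}\big),\qquad|v|\le Cr\delta^{-2}.$$
By Young's inequality,
$$\delta^{\gamma-1}|\nabla v|+|v|\le C\Big(\frac{|T|^2}r+r\delta^{2\gamma-4}+r\delta^{\eta-3}\Big).$$
Since $\delta\le1$ and $2\gamma-4\ge\eta-3$, (4.6) completes the proof. ∎

*Proof of Theorem 4.1.* Write $\varepsilon=\varepsilon_\gamma\le1/2$. Suppose that the principle fails, and let $E$ be the trapped set from Lemma 2.1, with potential $p$. Rescale to $R=1$, which multiplies $p$ by $R$, and divide $L$ by a value of $a$. Then, in $U$,
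$$\tfrac12\le a\le2,\qquad|a-1|\le2\varepsilon,\qquad[a]_{\gamma,U}\le2\varepsilon,\qquad0\le\beta\le2\varepsilon.$$

Since $p$ is locally bounded, $E$ minimizes perimeter up to a constant times the volume of local changes. In the plane such a set has an open representative with $C^1$ boundary [14, Theorems 21.8 and 28.1]. The first variation gives $\kappa=p$ weakly on $\partial E$. As $p$ is Hölder continuous, $\partial E$ is of class $C^{2,\theta}$.

Thus $E$ has finitely many components, and their closures are disjoint. Let $D$ be one of them. Comparing $E$ with $E\setminus D$ gives
$$\int_Dp\ge\mathcal H^1(\partial D). \tag{4.7}$$
Let $v$ be as in Lemma 4.3. We show that $\int_Dp\le\int_Dv$, which contradicts (4.4) and (4.7).

Let $w\in H_0^1(D)$ solve $Lw=1$. Then $w\ge0$, and $w\in C^1(\overline D)$ by [8, Theorem 8.34]. We claim that for small $\varepsilon$
$$|\nabla w|\le Cw/\delta\quad\text{in }D, \tag{4.8}$$
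with $C=C(\gamma)$.

To see this, rescale $B_{\delta(x)}(x)$ to the unit ball and put $\hat w:=w/\delta(x)^2$. Then $\hat w$ solves the rescaled equation with right-hand side $1$, and it dominates the solution with zero boundary values. By the global $L^\infty$-estimate [8, Theorem 8.16], the latter differs from $(1-|\cdot|^2)/4$ by at most $C\varepsilon$. Hence $\hat w(0)\ge1/8$. Now (2.1) and the interior gradient estimate for Hölder coefficients [8, Theorem 8.32] give
$$|\nabla\hat w(0)|\le C(\hat w(0)+1)\le C\hat w(0),$$
which is (4.8).

Using a Whitney partition of unity, choose $\tilde a\in C^\infty(D)$ with
$$\tfrac12\le\tilde a\le2,\qquad|a-\tilde a|\le C\varepsilon\delta^\gamma,\qquad|\nabla\tilde a|\le C\varepsilon\delta^{\gamma-1}.$$
The function $v-p$ belongs to $W_0^{1,1}(D)$. Since $w$ is Lipschitz, we may test $Lw=1$ with $v-p$. We also test $Lp=0$ with $w$. This gives
$$\begin{aligned}\int_D(v-p)&=\int_D\big(a\nabla v\cdot\nabla w+\beta vw\big)\\&=\int_D\big(-\tilde a\,w\Delta v-w\nabla\tilde a\cdot\nabla v+(a-\tilde a)\nabla v\cdot\nabla w+\beta vw\big).\end{aligned}$$
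To justify the integration by parts, cut off at distance $t$ from $\partial D$. The cutoff error tends to zero with $t$, because $w\le C_D\delta$ and $\nabla v\in L^1(D)$. The term containing $-\Delta v\ge0$ converges monotonically.

By (4.8) and (4.4),
$$\int_D(v-p)\ge\int_Dw\Big(-\tfrac12\Delta v-C\varepsilon\big(\delta^{\gamma-1}|\nabla v|+|v|\big)\Big)\ge0,$$
provided $\varepsilon$ is small in terms of $\gamma$ alone. ∎

## 5. Counterexamples

We now show that Theorem 4.1 is false for every $\gamma\le1/2$. For the anisotropic TV it is false for every $\gamma\le1$.

**Theorem 5.1.** *Let $B\Subset\Omega$ be a ball and let $\varepsilon>0$. For both the isotropic and the anisotropic TV there is a function $a>0$ with $\log a\in C_c^\infty(B)$ and*
$$\|\log a\|_{C^{0,1/2}}\le\varepsilon\quad\text{(isotropic case)},\qquad\|\log a\|_{C^1}\le\varepsilon\quad\text{(anisotropic case)},$$
*together with a domain $\Omega'$, an open set $U\Subset B\cap\Omega'$ and a compact set $A\subset U$, such that the following holds.*

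*(i) If $d\ge3$, then $\Omega'=\Omega$, and the observation set is the given $\Gamma$. If $d=2$, then $\Omega'$ is $\Omega$ with finitely many disjoint closed squares removed, and the observation set is $\partial\Omega'$.*

*(ii) Take $\alpha=aI$, $\beta=0$ and $\sigma=1$. For all $j$, $\rho>0$ and $\underline f<\overline f$ there is an observation $z$ such that every solution $f$ of $(\mathcal P)$ on $\Omega'$ satisfies*
$$f=\underline f\ \text{ a.e. in }U\setminus A,\qquad\operatorname*{ess\,sup}_Uf=\overline f.$$

The main step is to find a domain and a coefficient for which the analogue of (4.7) holds strictly. By a *triple* $(V,a,G)$ we mean:

- a smooth domain $V\Subset B$ with connected boundary and outer normal $\nu$;
- a function $a>0$ with $\log a\in C_c^\infty(B)$;
- a smooth vector field $G$ on $\partial V$ with $\varphi^\circ(G)\le1$ and $G\cdot\nu=\varphi(\nu)$.

Functions on $\partial V$ are extended constantly along normals. We denote by $y$ the signed distance to $\partial V$, positive in $V$, and put $H:=\operatorname{div}G$ on $\partial V$. In the isotropic case $G=\nu$, and $H$ is the sum of the principal curvatures.

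Let $w$ solve $-\nabla\cdot(a\nabla w)=1$ in $V$ with $w=0$ on $\partial V$. On $\partial V$ put $m:=|\nabla w|>0$ and $\mu:=am$. Green's formula gives
$$\int_Vq=\int_{\partial V}q\mu\qquad\text{for smooth solutions of }\nabla\cdot(a\nabla q)=0\text{ in }\overline V. \tag{5.1}$$
In particular $\int_{\partial V}\mu=|V|$. Define
$$Q:=\int_{\partial V}H\mu.$$

**Lemma 5.2.** *There is a triple with $Q>P(V)$ whose coefficient satisfies the bound in Theorem 5.1.*

*Proof.* It suffices to obtain the bound with $C\varepsilon$ in place of $\varepsilon$, where $C$ is independent of $\varepsilon$. We raise $Q$ by finitely many oscillatory modifications. In each of them the frequency $k$ tends to infinity, and the constants in $O(\cdot)$ may depend on $\varepsilon$ and on the current triple.

*Step 1: one modification.* Let $\vartheta:=\varepsilon k^{-1/2}$ in the isotropic case and $\vartheta:=\varepsilon k^{-1}$ in the anisotropic case. Let $\xi$ be the restriction of a coordinate $x_i$ to $\partial V$. Its tangential gradient has squared length $\lambda:=1-\nu_i^2$. Fix $\Theta\in C_c^\infty(-1,1)$ and a smooth $\omega:\partial V\to[0,1]$. Extend $w$ smoothly across $\partial V$, and put
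$$\begin{aligned}w_k&:=w+\vartheta k^{-1}\omega m\cos(k\xi)\,\Theta'(ky),\\ b_k&:=\vartheta\,\omega\cos(k\xi)\big(\lambda\Theta(ky)-\Theta''(ky)\big),\qquad a_k:=ae^{b_k}.\end{aligned}$$
For large $k$ we have
$$|b_k|\le C_\Theta\vartheta,\qquad|\nabla b_k|\le C_\Theta\vartheta k, \tag{5.2}$$
where $C_\Theta$ depends only on $\Theta$.

The changes are confined to the layer $|y|<1/k$. There
$$\nabla w=m\nabla y+O(1/k),\qquad\nabla\xi\cdot\nabla y=0,\qquad|\nabla\xi|^2=\lambda+O(1/k),\qquad\nabla(w_k-w)=O(\vartheta).$$
So the zero set of $w_k$ in the layer is a smooth normal graph over $\partial V$. It bounds a domain $V_k$. Differentiation gives
$$\begin{aligned}\Delta(w_k-w)&=\vartheta k\,\omega m\cos(k\xi)\big(\Theta'''(ky)-\lambda\Theta'(ky)\big)+O(\vartheta),\\ \nabla b_k\cdot\nabla w&=\vartheta k\,\omega m\cos(k\xi)\big(\lambda\Theta'(ky)-\Theta'''(ky)\big)+O(\vartheta).\end{aligned}$$
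The leading terms cancel in the residual $R_k:=1+\nabla\cdot(a_k\nabla w_k)$. Hence $R_k=O(\vartheta+\vartheta^2k+1/k)$ in the layer, and $R_k=0$ in the rest of $V_k$. In both cases $\|R_k\|_{L^1(V_k)}=O(\vartheta^2)$.

Let $\mu_k$ be the density in (5.1) for $(V_k,a_k)$. For every smooth solution of $\nabla\cdot(a_k\nabla q)=0$ in $\overline{V_k}$, Green's formula gives
$$\int_{\partial V_k}q\,\big(\mu_k-a_k|\nabla w_k|\big)=\int_{V_k}qR_k.$$
The boundary values of $q$ are arbitrary, and $|q|$ attains its maximum on the boundary. Therefore
$$\big\|\mu_k-a_k|\nabla w_k|\big\|_{L^1(\partial V_k)}=O(\vartheta^2). \tag{5.3}$$

*Step 2: the isotropic case.* Take $\omega=1$ and $\Theta(t)=1+t$ near $t=0$. Then $\partial V_k$ has outward normal height
$$h_k(x)=Z\big(x,\varepsilon k^{-3/2}\cos(k\xi(x))\big).$$
Here $Z$ is the smooth function defined implicitly by $w(x+Z(x,t)\nu(x))=-m(x)t$, so that $Z(x,t)=t+O(t^2)$. Thus $h_k=O(k^{-3/2})$, $\nabla h_k=O(k^{-1/2})$ and $\nabla^2h_k=O(k^{1/2})$.

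In this parametrization the area element is $1+O(1/k)$. The mean curvature of the graph is
$$\begin{aligned}H_k&=H-\Delta_{\partial V}h_k+O\big(|h_k|+|\nabla h_k|+(|h_k|+|\nabla h_k|^2)|\nabla^2h_k|\big)\\&=H+\varepsilon k^{1/2}\lambda\cos(k\xi)+O(k^{-1/2}).\end{aligned}$$
On $\partial V_k$ we have $ky=O(k^{-1/2})$ and $\Theta''(ky)=0$. The term of order $\vartheta$ in $\nabla w_k$ is therefore orthogonal to $\nabla y$, and $|\nabla w_k|=m+O(1/k)$. Consequently
$$a_k|\nabla w_k|=\mu\big(1+\varepsilon k^{-1/2}\lambda\cos(k\xi)\big)+O(1/k).$$
Since $H_k=O(k^{1/2})$, (5.3) shows that the new triple has
$$Q_k=Q+\varepsilon k^{1/2}\int_{\partial V}\lambda\mu\cos(k\xi)+\varepsilon^2\int_{\partial V}\lambda^2\mu\cos^2(k\xi)+O(k^{-1/2}).$$

On $\partial V$ we have $\lambda\cos(k\xi)=k^{-1}\nabla\xi\cdot\nabla\sin(k\xi)$. Integration by parts shows that its integral against a fixed smooth function is $O(1/k)$. Hence
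$$Q_k\to Q+\frac{\varepsilon^2}2\int_{\partial V}\lambda^2\mu.$$
The average of $(1-\nu_i^2)^2$ over $i$ is at least $(1-1/d)^2\ge1/4$. For a suitable $i$ the limit is therefore at least $Q+\varepsilon^2|V|/8$. Also $|V_k|\to|V|$ and $P(V_k)\to P(V)$.

Start from a ball $V_0\Subset B$ and $a=1$, and iterate with frequencies satisfying $k_{n+1}\ge4k_n$. If they are large enough, the volumes stay above $|V_0|/2$, the perimeters stay below $2P(V_0)$, and each step raises $Q$ by at least $\varepsilon^2|V_0|/32$. After finitely many steps $Q>P(V)$.

By (5.2), the function $\log a=\sum_nb_{k_n}$ is bounded by $C\varepsilon$ and satisfies
$$|\log a(x)-\log a(x')|\le C\varepsilon\sum_n\min\big\{k_n^{-1/2},\,k_n^{1/2}|x-x'|\big\}\le C\varepsilon|x-x'|^{1/2}.$$
The constant does not depend on the number of steps.

*Step 3: the anisotropic case.* Let $B$ be centered at $0$. Start from $a=1$ and a rounded cube $V=\{\sum_i\psi(x_i)<1\}\Subset B$, where $\psi\ge0$ is smooth, even and convex and vanishes exactly on $[-\ell,\ell]$. Put $G(x)=(g(x_i))_i$, where $g$ is smooth, $|g|\le1$, $g=0$ on $[-\ell/2,\ell/2]$, and $g(t)=\operatorname{sign}t$ for $|t|\ge\ell$. This defines a triple.

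On the flat piece
$$\Pi:=\{x\in\partial V:\ x_d>0,\ |x_i|<\ell/2\text{ for }i<d\}$$
we have $\nu=e_d$, so $G_1$ may be changed there subject only to $|G_1|\le1$. Fix a nonzero $\omega$ supported in $\Pi$. Take $\xi=x_1$ and $\Theta=\cosh$ near $0$. Then $V_k=V$, the function $b_k$ is supported in $\{c/k\le|y|\le1/k\}$, and
$$a_k|\nabla w_k|=\mu\big(1+\varepsilon k^{-1}\omega\cos(kx_1)\big)\quad\text{on }\partial V.$$

For a fixed $\tau\in(0,1/2]$, replace $G_1$ by $G_1+\phi_k$, where
$$\phi_k:=\tau\omega(1-G_1^2)\sin(kx_1).$$
This preserves $|G_1|\le1$ and gives $H_k=H+\partial_1\phi_k=O(k)$. Put $X:=\int_{\partial V}\omega^2(1-G_1^2)\mu$. Integration by parts and the Riemann–Lebesgue lemma give $\int_\Pi\mu\,\partial_1\phi_k\to0$. Together with (5.3), this yields
$$Q_k\to Q+\frac{\varepsilon\tau}2X,\qquad X_k\to X-\frac{\tau^2}2\int_{\partial V}\omega^4(1-G_1^2)^2\mu\ \ge\ \Big(1-\frac{\tau^2}2\Big)X.$$

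So at each step we can raise $Q$ by at least $\varepsilon\tau X/4$, while the new value of $X$ is at least $(1-\tau^2)X$. If $X_0>0$ is the initial value, the gain after $N$ steps is at least
$$\frac{\varepsilon X_0}{4\tau}\big(1-(1-\tau^2)^N\big).$$
Choosing $\tau$ small and then $N$ large gives $Q>P(V)$. For rapidly increasing frequencies the functions $b_{k_n}$ have disjoint supports. Then (5.2) gives $\|\log a\|_{C^1}\le C\varepsilon$. ∎

*Proof of Theorem 5.1.* Take the triple from Lemma 5.2. Put $V_t:=\{x\in V:y(x)>t\}$ and $W:=\Omega\setminus\overline V$. The set $W$ is connected because $\partial V$ is connected.

*Step 1: a model potential.* Multiply $G$ by a cutoff equal to $1$ near $\partial V$, so that $G\in C_c^\infty(\Omega)^d$ and $\varphi^\circ(G)\le1$. Choose $c>0$ with $Q-2c|V|>P(V)$. In $V$, let $p_0$ solve $Lp_0=0$ with boundary values $H-2c$. Outside $V$, put $p_0:=\operatorname{div}G-c$. By (5.1),
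$$\mathcal F_{p_0}(V)<0. \tag{5.4}$$

Fix $t>0$ so small that $p_0\le\operatorname{div}G-c$ outside $V_t$ and $P(V_t)=\int_{V_t}\operatorname{div}G$. By (1.3), every $F\subset\Omega$ of finite perimeter satisfies
$$P(F)-P(F\cap V_t)\ge P(F\cup V_t)-P(V_t)\ge\int_{F\setminus V_t}\operatorname{div}G.$$
Hence
$$\mathcal F_{p_0}(F)\ge\mathcal F_{p_0}(F\cap V_t)+c|F\setminus V_t|. \tag{5.5}$$

*Step 2: approximation by adjoint states.* We first observe that
$$h\in L^\infty(\Omega),\quad Sh=0\text{ on a dense subset of }W\qquad\Longrightarrow\qquad(h,p_0)_\Omega=0. \tag{5.6}$$
Indeed, $Sh$ is continuous in $\Omega$ and belongs to $H^2_{loc}(\Omega)$. So $Sh$ and $h$ vanish in $W$, and $Sh\in H_0^2(V)$. Green's formula in $V$ gives (5.6).

For each $n$ we construct an open set $\Sigma_n\subset W$, a domain $\Omega_n$ as in (i), and an adjoint state $p_n=K^*\zeta_n$ of the problem on $\Omega_n$, such that
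$$P(\Sigma_n)<1/n,\qquad\|p_n-p_0\|_{L^1(\Omega\setminus\Sigma_n)}<1/n. \tag{5.7}$$

For $d\ge3$ put $\Omega_n=\Omega$. Take a small half-ball in $W$ based on a flat part of $\Gamma$, and join it by polygonal paths in $W$ to each point of a dense sequence. Thin tubes around these paths have arbitrarily small perimeter, since $d\geq3$. With the half-ball they form a connected open set $\Sigma_n$, dense in $W$, with $P(\Sigma_n)<1/n$.

Suppose that $h\in L^\infty(\Omega)$ vanishes on $\Sigma_n$ and is orthogonal to all adjoint states. Then $Sh=0$ on $\Gamma$, and by the Robin condition $Sh$ has zero Cauchy data on the base of the half-ball. Unique continuation gives $Sh=0$ in $\Sigma_n$. So $(h,p_0)_\Omega=0$ by (5.6), and the Hahn–Banach theorem yields (5.7).

For $d=2$ choose inductively open squares with disjoint closures in $W$, whose union $\Sigma$ is dense in $W$ and whose perimeters sum to less than $1/n$. If $h\in L^\infty(\Omega)$ is orthogonal to $S\psi$ for all $\psi\in C_c^\infty(\Sigma)$, then $Sh=0$ in $\Sigma$. By (5.6) and the Hahn–Banach theorem, some $p_n=S\psi_n$ satisfies $\|p_n-p_0\|_{L^1(\Omega)}<1/n$.

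Let $\Sigma_n$ be the union of the finitely many squares that meet the support of $\psi_n$, and put $\Omega_n:=\Omega\setminus\overline{\Sigma_n}$. Then $Lp_n=0$ in $\Omega_n$. The Robin data $\zeta_n$ of $p_n$ vanish on $\partial\Omega$ and are bounded on $\partial\Sigma_n$. Thus $p_n$ is an adjoint state on $\Omega_n$.

*Step 3: the minimizing sets.* Let $F_n$ be any minimizer of $P(F;\Omega_n)-\int_Fp_n$ among subsets of $\Omega_n$, where $P(\cdot\,;\Omega_n)$ is the perimeter relative to $\Omega_n$. Put $F_n':=F_n\setminus\Sigma_n$. We claim that
$$\mathcal F_{p_n}(F_n')\le\mathcal F_{p_n}(F)+2P(\Sigma_n)\quad\text{for all }F\subset V.$$
For $d=2$ this follows from $P(F_n)\le P(F_n;\Omega_n)+P(\Sigma_n)$. For $d\ge3$, compare $F_n$ with $F\cup(F_n\cap\Sigma_n)$ and use
$$P(F_n\setminus\Sigma_n)+P(F_n\cap\Sigma_n)\le P(F_n)+2P(\Sigma_n),$$
which follows from (1.3).

By (5.7) we conclude that $\mathcal F_{p_0}(F_n')\le\mathcal F_{p_0}(F)+4/n$ for all $F\subset V$. Taking $F=F_n'\cap V_t$ and using (5.5) gives
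$$|F_n'\setminus V_t|\le\frac4{cn}.$$
Taking $F=V$ and using (5.4) and the boundedness of $p_0$ shows that $|F_n'|$ is bounded away from zero for large $n$.

The functions $p_n$ solve $Lp_n=0$ in $V$ and are bounded in $L^1(V)$, so they are locally uniformly bounded in $V$. Put $U:=V_{t/3}$ and $A:=\overline{V_{2t/3}}$. Apply Lemma 2.2 on balls of a fixed small radius centered in $U\setminus A$. We find an $n$ such that every minimizer $F_n$ satisfies
$$|F_n\cap(U\setminus A)|=0,\qquad|F_n\cap A|>0. \tag{5.8}$$

*Step 4: the observation.* Fix this $n$ and work on $\Omega':=\Omega_n$. For one minimizer $F_n$, set
$$f_*:=\underline f+(\overline f-\underline f)\chi_{F_n},\qquad z:=u(f_*)_{|\Gamma}+\rho\,\zeta_n.$$
With perimeters now taken in $\Omega'$, the coarea formula gives, for every $f\in F_{ad}$,
$$J(f)-J(f_*)=\tfrac12\|K(f-f_*)\|_\Gamma^2+\rho\int_{\underline f}^{\overline f}\big(\mathcal F_{p_n}(\{f>s\})-\mathcal F_{p_n}(F_n)\big)\,ds.$$
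Both terms are nonnegative. Hence, if $f$ solves $(\mathcal P)$, the set $\{f>s\}$ is a minimizer for almost every $s\in(\underline f,\overline f)$. Assertion (ii) now follows from (5.8). ∎

**Remark 5.3.** Theorems 4.1 and 5.1 identify $1/2$ as the exact threshold for a planar estimate that is uniform in the domain. We do not know whether less regularity suffices on a fixed planar domain. We have also not determined whether Theorem 4.1 extends to matrix coefficients or to $d\ge3$.
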